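\documentclass[10pt]{article}
\usepackage{a4}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\DX}{\Delta_j X}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{HOW MUCH JUMP DEPENDENCE CAN BE SEEN?\\
OPTIMAL RATES FOR THE WEIGHT OF A L\'EVY COPULA
IN THE PRESENCE OF DIFFUSIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two processes with diffusion parts and positive stable jumps of indices
$\alpha=\alpha_1\le\alpha_2$ are observed $n$ times in a fixed interval. Their
L\'evy copula mixes independence, with weight $\gamma$, and complete
dependence. For every $\gamma\in[0,1]$ and every pair of indices we find the
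exact order of the smallest detectable change of $\gamma$. At independence, if
$\alpha>1$, it is $n^{-3\alpha/(4\alpha+2)}$, which is smaller than $n^{-1/2}$,
and the limit experiment is Poisson. For $0<\gamma<1$ and different indices the
model is locally asymptotically normal with speed $n^{-\alpha/4}$. The
logarithmic loss known in dimension one is absent, because the information
comes from co-jumps whose first component is below the usual thresholds. Both
speeds are attained with unknown margins and stochastic volatility.
\end{abstract}

\section{Introduction}
Let the pair $X=(X^{(1)},X^{(2)})$ satisfy
$$dX_t=a_t\,dt+\sigma_t\,dW_t+dJ_t+dL_t,\qquad t\in[0,1],$$
where $W$ is a planar Wiener process and $J$ has finitely many jumps. The L\'evy
process $L$ has positive jumps, stable margins of indices
$\alpha=\alpha_1\le\alpha_2$, and L\'evy copula
$\gamma C_\perp+(1-\gamma)C_\parallel$. Thus a proportion $1-\gamma$ of the
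jumps of each component are \emph{co-jumps}, and these lie on an increasing
curve. We observe $X$ at the times $t_j=jh$, where $h=1/n$.

Gobbi and Mancini \cite{GM} used this model to study the threshold estimator of
the diffusion covariation. The speed of that estimator depends on the indices
and on whether $\gamma=1$ (see \cite{Man}, and \cite{Pap} for minimax rates).
In these works $\gamma$ is a nuisance parameter. Here we ask how well the data
determine $\gamma$ itself. A continuous record reveals it exactly. With discrete
observations, the diffusion hides the small jumps, and separate jumps in the
same interval look like a co-jump.

We prove that the smallest detectable change of $\gamma$ has the following
order $\delta_n$.
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{array}{ll|l}
 & &\delta_n\\ \hline
\gamma=1, & \alpha>1 & n^{-3\alpha/(4\alpha+2)}\\
\gamma=1, & \alpha\le1 & (\log n/n)^{\alpha/2}\\
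0<\gamma<1, & \alpha_1<\alpha_2 & n^{-\alpha/4}\\
0<\gamma<1, & \alpha_1=\alpha_2 & (\log n/n)^{\alpha/4}\\
\gamma=0 & & (\log n/n)^{\alpha/2}
\end{array}
\end{equation}

The first line can be understood as follows. The $k$ largest jumps of two
independent components produce about $k^2/n$ accidental coincidences. Only a
fraction of order $\sqrt h\,k^{1/\alpha}$ of them fall within $\sqrt h$ of the
curve. This strip therefore stays empty until $k$ reaches the order
$n^{3\alpha/(4\alpha+2)}$, and a single point in it is evidence of dependence.
In the third line, the large jumps of $X^{(2)}$ tell us in which intervals to
look. Jumps of $X^{(1)}$ of order $\sqrt h$ then become informative, although
none of them can be detected individually.

For these two lines we also identify the limit experiment, and we give
procedures which attain the speed without knowledge of the other parameters.
For the three logarithmic lines we determine only the order, with the other
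parameters known. As a by-product, if $\gamma<1$ and $\alpha_1<\alpha_2$, the
\emph{smaller} index can be estimated with error $n^{-\alpha_2/4+\ep}$.

The closest optimality results concern one process with symmetric stable jumps
and a Brownian part \cite{AJ12,Mies,BC}. There the best speed is
$(\log n/n)^{\alpha/4}$ for the scale of the jumps, and $n^{-\alpha/4}$ up to
logarithms for their index. L\'evy copulas have been estimated from exactly
observed large jumps \cite{EK}, and from increments over a growing time horizon
\cite{BV}. Tests for common jumps are given in \cite{JT09}. The paper
\cite{Ind} treats independence of a fixed pair of L\'evy processes, and bounds
the power when the co-jumps have finite intensity. The detection of a few
strongly correlated pairs in a Gaussian sample \cite{AHV} is a relative of our
first line. To our knowledge, no line of (\ref{table}) was known.

Section 2 lists the assumptions. Section 3 bounds the information carried by the
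jumps of each size. Section 4 contains the theorems and their proofs, and the
Appendix states the classical results that we use.

\section{The framework}
On a filtered probability space let $X=D+J+L$, where
$D_t=\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s$. The first three assumptions hold
throughout.

\begin{quote}
\textbf{A1}. $W$ is a standard planar $(\mathcal F_t)$-Wiener process. The
vector $a$ and the $2\times2$ matrix $\sigma$ are bounded and progressively
measurable.

\medskip
\textbf{A2}. $J$ is adapted, c\`adl\`ag and piecewise constant, and its number
of jumps has finite mean.

\medskip
\textbf{A3}. Let $0<\alpha=\alpha_1\le\alpha_2<2$, $c_q>0$ and
$U_q(z)=c_qz^{-\alpha_q}/\alpha_q$ for $z>0$, $q=1,2$. Put
$x(w)=U_1^{-1}(w)$ and $y(w)=U_2^{-1}(w)$. Then $L$ is an
$(\mathcal F_t)$-L\'evy process with exponent
$$\psi(\zeta)=\int\Big(e^{i\zeta\cdot z}-1-i\sum_q\zeta_qz_q1_{\{z_q\le1\}}\Big)\nu(dz),$$
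where
$$\int f\,d\nu=\int_0^\infty\big[\gamma f(x(w),0)+\gamma f(0,y(w))
+(1-\gamma)f(x(w),y(w))\big]dw.$$
\end{quote}

This is the L\'evy measure of assumptions A7 and A8 of \cite{GM}, with positive
jumps. The truncation at 1 made there can be absorbed in $J$. The margins of $L$
do not depend on $\gamma$. We call $w$ the \emph{mark} of a jump. The co-jumps
lie on the curve $z_1=g(z_2)$, where
$$g(y)=U_1^{-1}(U_2(y))=by^\kappa,\qquad \kappa=\alpha_2/\alpha_1\ge1 .$$
When $\gamma$ depends on $n$, so may $D$ and $J$, provided the bounds in
\textbf{A1} and \textbf{A2} do not. The next two assumptions are used only where
stated.

\begin{quote}
\textbf{A4}. $E\|\sigma_t-\sigma_s\|^2\le C|t-s|$.

\medskip
\textbf{A5} (L\'evy model). $J=0$, $a$ and $\sigma$ are deterministic constants,
and $\Sigma=\sigma\sigma^\top$ is invertible.
\end{quote}

\noindent\textbf{Notation.} $c$ and $C$ are positive constants that may change
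from line to line, and $n$ is large. We write w.h.p.\ for ``with probability
tending to one'', and $\DX=X_{t_j}-X_{t_{j-1}}$. Set
$$\ell=\sqrt{h\log n},\qquad N=U_1(\sqrt h)=\frac{c_1}{\alpha}n^{\alpha/2},\qquad
\mu(w)=\frac{x(w)}{\sqrt h}=\Big(\frac Nw\Big)^{1/\alpha}.$$
For $\alpha>1$ define $K$ by $K^2=n\mu(K)$, so that
$$K=(c_1/\alpha)^{1/(2\alpha+1)}\,n^{3\alpha/(4\alpha+2)},\qquad
\mu(K)\asymp n^{(\alpha-1)/(2\alpha+1)} .$$
Under \textbf{A5} we put $Z=X_h$ and $G=\sigma W_h$. The law of $Z$ is $P_\gamma$,
and that of the sample of increments is $P^n_\gamma$. Finally $\varphi$ is the
centered normal density with variance
$\Sigma_{11}-2g'(0)\Sigma_{12}+g'(0)^2\Sigma_{22}$. This variance is
$\Sigma_{11}$ if $\alpha_1<\alpha_2$.

\section{Preliminary results}

\begin{Lemma}\label{margins}
(i) $L_h/\sqrt h\to0$ in probability. The density of $L^{(q)}_h$ is bounded by
$Ch^{-1/\alpha_q}$ and equals $hc_qz^{-1-\alpha_q}(1+o(1))$ uniformly in
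$z\ge\sqrt h$. For $z\ge h^{1/4}/2$ the $o(1)$ is $O(h^{1/4})$.

(ii) Let $L_h^{(q),r}$ be $L_h^{(q)}$ minus its jumps larger than $r$. There is
$C$ such that $P(|L_h^{(q),r}|>Cr)\le n^{-2}$ for all $r\in[\sqrt h,1]$.
\end{Lemma}

\begin{proof}
$L^{(q)}_h$ has the law of
$h^{1/\alpha_q}L_1^{(q)}-h\int_{h^{1/\alpha_q}}^1c_qz^{-\alpha_q}dz$, and the last
term is $o(\sqrt h)$. So (i) follows from Proposition \ref{stable}.

The mean of $L_h^{(q),r}$ is also $o(\sqrt h)$. Fix $0<\ep<1-\alpha_2/2$. At
$\pm\ep\log n/r$, the logarithm of the Laplace transform of the centered
variable is at most $Chr^{-\alpha_q}n^\ep\log^2n\to0$. Chernoff's bound gives
(ii).
\end{proof}

Under \textbf{A5} we have $|G|\le\sqrt h\log n$ outside an event whose
probability is smaller than any power of $h$. Hence, uniformly in
$\sqrt h\log^2n\le z_q\le1$,
\begin{equation}\label{dens}
Z_q\ \text{ has density }\ hc_qz_q^{-1-\alpha_q}(1+o(1)),
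\end{equation}
and for $\gamma=1$ the density of $Z$ is equivalent to the product of these two.

\begin{Remark}\label{rem}
We shall use three facts on $D$ and $J$.
\begin{enumerate}
\item By the exponential martingale inequality, $\max_j|\Delta_jD|\le C\ell$
w.h.p.
\item By Proposition \ref{IW}, $W$ is a Wiener process also for
$\mathcal G_t=\mathcal F_t\vee\sigma(L)$.
\item Let the model be fixed, and let $E_n\subset\R^2$ satisfy
$\sup_{E_n}|z|\to0$ and $\inf_{E_n}|z|/\ell\to\infty$. Then w.h.p.\ no interval
containing a jump time $\tau$ of $J$ has $\DX\in E_n$. Indeed this increment
tends to $\Delta X_\tau$. If $\Delta X_\tau=0$, then $J$ cancels a jump of $L$,
and what remains of the increment is $O_P(\ell)$.
\end{enumerate}
\end{Remark}

In the rest of this section we assume \textbf{A5}. We first describe an
increment containing one large jump of $L^{(2)}$.

\begin{Lemma}\label{one}
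Let $M>1$, $k\to\infty$ and $y(k)/\sqrt h\to\infty$. Let $w$ be uniform on
$[k/M,Mk]$ and $R=o_P(\sqrt h)$, with $w,R,G$ independent. Let
$\iota\in\{0,1\}$, with $\iota=1$ if $\alpha_1=\alpha_2$, and put
$Z'=(\iota x(w),y(w))+G+R$. Then the law of
$$\big(U_2(Z_2')/k,\ (Z_1'-\iota g(Z_2'))/\sqrt h\big)$$
converges in total variation to the product of the uniform law on $[1/M,M]$ and
$\varphi(\xi)d\xi$.
\end{Lemma}

\begin{proof}
The laws of $G+R$ and $G$ are at total variation distance $o(1)$, so we may take
$R=0$. Let $m$ be the density of $y(w)$ and $\varphi_\Sigma$ that of
$\mathcal N(0,\Sigma)$. With $z=y(ks)$, the density of the pair at $(s,\xi)$ is
$$\int\varphi_\Sigma\Big(\xi+\iota\frac{g(z)-g(z-\sqrt h\,t)}{\sqrt h},\,t\Big)\,
m(z-\sqrt h\,t)\Big|\frac{dz}{ds}\Big|\,dt .$$
For $1/M<s<M$ the integrand tends to $\varphi_\Sigma(\xi+g'(0)t,t)/(M-1/M)$,
whose integral is the asserted limit density. Fatou's and Scheff\'e's lemmas
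conclude.
\end{proof}

To separate the sizes of the jumps, we let $\gamma$ in \textbf{A3} be a step
function $\gamma(w)\in[0,1]$, called a \emph{profile}. The margins do not change.
The marks of the three kinds of jumps in $[0,h]$ form independent Poisson
measures $\Pi_1,\Pi_2,\Pi_3$, with intensities $h\gamma(w)$, $h\gamma(w)$ and
$h(1-\gamma(w))$. A tilde denotes compensation.

Let $p>0$ be the density of $Z$. Let $\T_1$ and $\T_2$ translate a density by
$(x(w),0)$ and $(0,y(w))$. If the profile equals $t$ on an interval $A$,
differentiation of the characteristic function gives
\begin{equation}\label{der}
\partial_tp=-h\A p,\qquad \A=\int_A(\T_1-1)(\T_2-1)\,dw .
\end{equation}
The integral $\A p$ converges in $L^1$, because
$\|(\T_1-1)(\T_2-1)p\|_1\le\min(4,Cx(w)y(w)/h)$. Define
$$\I(A)=n\int(h\A p)^2/p .$$
Its square root is subadditive in $A$.

Let $d_n$ denote the total variation distance between two laws of the sample. If
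two profiles agree outside $A$ and equal $t_0<t_1$ on $A$, then
\begin{equation}\label{tv}
d_n\le3|A|(t_1-t_0)\qquad\text{and}\qquad
d_n\le(t_1-t_0)\sup_{t_0\le t\le t_1}\sqrt{\I(A)} .
\end{equation}
The first bound follows by coupling the jumps. The second follows from
$d_n\le\sqrt n\,\|\sqrt{p'}-\sqrt{p''}\|_2$, which holds for samples from any two
densities $p',p''$. Since
$(\sqrt{p'}-\sqrt{p''})^2\le\min(|p'-p''|,(p'-p'')^2/p'')$, we also have
\begin{equation}\label{split}
p'-p''=e_1+e_2\quad\Longrightarrow\quad
d_n^2\le2n\|e_1\|_1+4n\int e_2^2/p'' .
\end{equation}

\begin{Lemma}[information by size of the jumps]\label{info}
The following bounds hold uniformly over the profiles which equal a constant $t$
on the interval considered.
\begin{enumerate}
\item[(a)] $\I(A)\le|A|\,(2/t+1/(1-t))$ if $0<t<1$.
\item[(b)] $\I((MN,\infty))\le CNM^{1-2/\alpha}$ for $M\ge1$.
\item[(c)] Let $N_*=U_1(\ep\ell)$, with $\ep>0$ fixed and small enough. Then
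$\I((N_*,\infty))\le CN_*^2$. If $\alpha_1=\alpha_2$, the bound is $CN_*$.
\item[(d)] If the profile is at least $1/2$ everywhere and $0<k<N$, then
$\I((k,\infty))\le Cn\mu(k)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We use the familiar device of projecting a score. Say that $V$
\emph{represents} a function $e$ if $\int fe=E[f(Z)V]$ for all bounded $f$. Then
$(e/p)(Z)=E[V|Z]$, so $\int e^2/p\le EV^2$.

There are two ways to represent a translation. One is to add a jump, through the
Mecke formula (Proposition \ref{Mecke}). The other is to shift $G$: the
translate of $p$ by $z$ is represented by
$$\Lambda_z=\exp\Big(\frac{z^\top\Sigma^{-1}G}{h}-\frac{z^\top\Sigma^{-1}z}{2h}\Big),
\qquad\text{and}\qquad E\Lambda_z\Lambda_{z'}=e^{z^\top\Sigma^{-1}z'/h}.$$
For real $x$ we write $\Lambda_x=\Lambda_{(x,0)}$. In the computations we may
take $A$ bounded; the general case follows by Fatou's lemma.

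(a) We have $(\T_1-1)(\T_2-1)=(\T_1\T_2-1)-(\T_1-1)-(\T_2-1)$. So $h\A p$ is
represented by $\tilde\Pi_3(A)/(1-t)-(\tilde\Pi_1(A)+\tilde\Pi_2(A))/t$.

(b) Put $m(w)=(\Sigma^{-1})_{11}\mu(w)^2$ and $\beta=\int_A(e^{m(w)}-1)dw$. If
$t\ge1/2$, then $h\A p$ is represented by
$t^{-1}\int_A(\Lambda_{x(w)}-1)\tilde\Pi_2(dw)$, whose second moment is
$h\beta/t$. If $t<1/2$, we use
$$(\T_1-1)(\T_2-1)=(1-\T_1^{-1})(\T_1\T_2-1)+(2-\T_1-\T_1^{-1}),$$
which gives the representative
$$\frac1{1-t}\int_A(1-\Lambda_{-x(w)})\tilde\Pi_3(dw)
+h\int_A(2-\Lambda_{x(w)}-\Lambda_{-x(w)})\,dw .$$
The two terms are orthogonal. The last integrand has second moment
$2e^m+2e^{-m}-4\le2(e^m-1)^2$. In both cases
\begin{equation}\label{beta}
\I(A)\le2\beta+2h\beta^2 .
\end{equation}
On $(MN,\infty)$ we have $\mu\le1$, so $\beta\le CNM^{1-2/\alpha}$. Since
$hN\to0$, this proves (b).

(c) On $A=(N_*,\infty)$ we have $\mu^2\le\ep^2\log n$, and
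$\int_Ax(w)^2dw\le C\ell^{2-\alpha}$. Thus
$\beta\le Cn^{\alpha/2+C\ep^2}\log n$. As $N_*^2\asymp(n/\log n)^\alpha$, the
first claim follows from (\ref{beta}).

If $\alpha_1=\alpha_2$, then $x(w)=by(w)$. We represent $h\A p$ by
$$h\int_A\int_0^{x(w)}\!\!\int_0^{y(w)}\partial_{z_1}\partial_{z_2}\Lambda_z\,dz_2\,dz_1\,dw .$$
The integrand has $L^2$ norm at most $Ch^{-1}e^{C|z|^2/h}$. Therefore
$\I(A)\le Cn^{1+C\ep^2}\ell^{4-2\alpha}$. This is $O(N_*)$ for small $\ep$,
because $\alpha-1<\alpha/2$.

(d) By (b) it suffices to treat $A=(k,N]$. Write
$$(\T_1-1)(\T_2-1)=\T_1\T_2-[(\T_1-1)+(\T_2-1)+1].$$
The contribution of the bracket is represented by
$\tilde\Pi_1(A)+\tilde\Pi_2(A)+h|A|$, with second moment at most $ChN$.

For $\T_1\T_2$ we imitate a co-jump by two separate jumps and a small Gaussian
shift. Let
$$S_w=\{w':x(w)\le x(w')\le x(w)+\sqrt h\}=[\,w(1+1/\mu(w))^{-\alpha},\,w\,].$$
Since $\mu\ge1$ on $A$, we have $|S_w|\asymp w/\mu(w)$ there. Put
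$$\chi(w',w)=\frac{1_A(w)1_{S_w}(w')}{h\gamma(w')\gamma(w)|S_w|},\qquad
V=\iint\chi(w',w)\,\Lambda_{x(w)-x(w')}\,\Pi_1(dw')\Pi_2(dw).$$
The Mecke formula for $\Pi_1$ and $\Pi_2$, followed by the Gaussian shift, gives
$$E[f(Z)V]=h\int_AEf\big(Z+(x(w),y(w))\big)dw .$$
So $V$ represents $h\int_A\T_1\T_2p\,dw$. All the shifts are at most $\sqrt h$,
hence $E\Lambda_z\Lambda_{z'}\le C$ for any two of them. The second moment
formula for Poisson sums now yields
$$EV^2\le C\Big[h^2\!\iint\chi^2+h\!\int\!\Big(h\!\int\chi\,dw'\Big)^2dw
+h\!\int\!\Big(h\!\int\chi\,dw\Big)^2dw'+\Big(h^2\!\iint\chi\Big)^2\Big].$$
The first term is at most $C\int_k^N\mu(w)\,dw/w\le C\mu(k)$.

For the other terms, note that $h\int\chi\,dw'\le4$. Moreover
$\chi(w',w)\ne0$ forces $w'\le w\le4w'$ and $w-w'\le Cw'/\mu(w')$, so that
$h\int\chi\,dw\le C$. Since $\chi$ vanishes outside $(0,N]^2$, the last three
terms are at most $ChN\le C\mu(k)$.
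\end{proof}

\section{Main results}

\begin{Theorem}[the smallest detectable change]\label{main}
Assume \textbf{A5}. Fix $\gamma\in[0,1]$, let $\delta_n$ be as in
(\ref{table}), and let $\gamma_n\in[0,1]$. The total variation distance between
$P^n_\gamma$ and $P^n_{\gamma_n}$ tends to $0$ if
$|\gamma_n-\gamma|/\delta_n\to0$, and to $1$ if
$|\gamma_n-\gamma|/\delta_n\to\infty$.
\end{Theorem}

\begin{proof}
\emph{Small changes.} Let $0<\gamma<1$. By Lemma \ref{info}(a)--(c), for $t$ near
$\gamma$ we have $\I((0,\infty))\le CN$, and $\I((0,\infty))\le CN_*$ if
$\alpha_1=\alpha_2$. The second bound in (\ref{tv}) gives
$d_n\le C|\gamma_n-\gamma|/\delta_n$.

Let $\gamma\in\{0,1\}$. Take $k=K$ in the first line of (\ref{table}) and
$k=N_*$ otherwise. Then $k\asymp1/\delta_n$, and $\I((k,\infty))\le Ck^2$ by
Lemma \ref{info}(d) or (c). Change the profile first on $(0,k]$ and then on
$(k,\infty)$. The two bounds in (\ref{tv}), in this order, give
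$d_n\le Ck|\gamma_n-\gamma|$.

\emph{Large changes.} For the first line of (\ref{table}) the claim follows from
Theorem \ref{test} below, where $\lambda$ is arbitrarily small. For the other
lines take levels $r_1,r_2\ge c\sqrt h$, and put $k=\min_qU_q(r_q)$ and
$$E=\{z_1>r_1,\ z_2>r_2\},\qquad E'=\{z_1>r_1,\ z_2\le r_2\}.$$
The probability of $E\cup E'$ does not depend on $\gamma$. By (\ref{der}),
$$\partial_\gamma P_\gamma(E')=-\partial_\gamma P_\gamma(E)
=h\int_0^\infty P_\gamma\big(r_1-x(w)<Z_1\le r_1,\ r_2-y(w)<Z_2\le r_2\big)dw .$$
For $w\le k/4$ the integrand is at least $P_\gamma(|Z_1|<r_1,|Z_2|<r_2)\ge c$.
So the mean number of increments in $E$, or in $E'$, changes by at least
$ck|\gamma_n-\gamma|$. By Chebyshev's inequality, the count in $E$ separates the
two laws as soon as
$$k^2|\gamma_n-\gamma|^2/(1+nP_\gamma(E))\to\infty,$$
and the same holds for $E'$. It remains to choose the levels. Below, $B$ and then
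$B'$ are large constants, and we use Lemma \ref{margins} and the Gaussian tail
bound.

If $0<\gamma<1$, take $(r_1,r_2)=(x(k),y(k))$, with $k=N$ for different indices
and $k=U_1(B\ell)$ for equal ones. Then
$nP_\gamma(E)\le nP_\gamma(Z_2>r_2)\le Ck$, as required.

If $\gamma=1$ and $\alpha\le1$, take $(r_1,r_2)=(x(k),y(k))$ with
$k=U_1(B\ell)$. The components of $L$ are independent, so
$nP_1(E)\le Ck^2/n+o(1)\le C$.

If $\gamma=0$, take $r_1=B'\ell$ and $r_2=B\ell$, so that $k\asymp1/\delta_n$.
Outside probability $O(n^{-2})$, $Z_2$ is at least $-B\ell$ plus the sum of its
jumps larger than $\sqrt h$. Then $Z_2\le r_2$ forces all jumps of $L^{(2)}$ to
be at most $2B\ell$, and hence all jumps of $L^{(1)}$ to be at most
$g(2B\ell)\le C\ell$. Lemma \ref{margins}(ii) gives $P_0(E')=O(n^{-2})$.
\end{proof}

Next we look more closely at independence, for $\alpha>1$. On $\{z_2>0\}$ we use
the coordinates
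\begin{equation}\label{coord}
s=U_2(z_2)/K,\qquad \xi=(z_1-g(z_2))/\sqrt h .
\end{equation}
Let $\gamma=1$. By Lemma \ref{margins}(i) and (\ref{dens}), the density of $L_h$
in these coordinates, and under \textbf{A5} that of $Z$, is equivalent to
\begin{equation}\label{null}
hK\cdot h\,\frac{\alpha Ks}{x(Ks)}\sqrt h=h\,\alpha s^{1+1/\alpha},
\end{equation}
uniformly for $s$ in compact subsets of $(0,\infty)$ and $|\xi|\le\log n$.

For $\theta\ge0$ let $Q_\theta$ be the law of the Poisson process on
$(0,\infty)\times\R$ with intensity
$$\big(\alpha s^{1+1/\alpha}+\theta\varphi(\xi)\big)\,ds\,d\xi .$$
The first term accounts for the accidental coincidences, and the second for the
co-jumps.

\begin{Theorem}[Poisson limit at independence]\label{poisson}
Assume \textbf{A5} and $\alpha>1$. The laws $Q_\theta$ are equivalent. Jointly
for finitely many $\theta\ge0$,
$$\frac{dP^n_{1-\theta/K}}{dP^n_1}\ \text{ under }P_1^n\quad
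\stackrel{d}{\longrightarrow}\quad\frac{dQ_\theta}{dQ_0}\ \text{ under }Q_0 .$$
\end{Theorem}

\begin{proof}
The squared difference of the square roots of the intensities of $Q_\theta$ and
$Q_0$ is at most $\min(\theta\varphi,\theta^2\varphi^2s^{-1-1/\alpha})$, which is
integrable. Proposition \ref{Kak} gives the equivalence.

Let $E_M=[1/M,M]\times[-M,M]$ and $m_M=\int_{E_M}\varphi(\xi)\,ds\,d\xi$. The
likelihood ratio of the points $(s_i,\xi_i)$ which fall in $E_M$ is
$$\mathcal L_M=e^{-\theta m_M}\prod_i\Big(1+\frac{\theta\varphi(\xi_i)}{\alpha s_i^{1+1/\alpha}}\Big).$$
By martingale convergence, $\mathcal L_M\to dQ_\theta/dQ_0$ in $L^1(Q_0)$.

Put $\eta=\theta/K$ and $A=[K/M,MK]$. Let $p$ be the density of $P_1$, and $p'$
the density for the profile equal to $1-\eta$ on $A$ and to $1$ elsewhere. By
(\ref{tv}) and Lemma \ref{info}(d), the distance between $P^n_{1-\eta}$ and the
sample from $p'$ is at most
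$$3\theta/M+C\eta\sqrt{n\mu(MK)}=3\theta/M+C\theta M^{-1/(2\alpha)} .$$

Fix $M$. The operator $\A$ has norm at most $4|A|$ on $L^1$, and
$p'=e^{\eta h\A}p$ by (\ref{der}). Let $\rho=\eta h|A|=\theta h(M-1/M)$ and
$r=|A|^{-1}\int_A\T_1\T_2p\,dw$. Then
$$p'=(1-\rho)p+\rho r-\eta h\int_A[(\T_1-1)+(\T_2-1)]p\,dw+O_{L^1}(h^2).$$
The integral term is represented by $\eta(\tilde\Pi_1(A)+\tilde\Pi_2(A))$, whose
second moment is $2\eta^2h|A|=o(h)$. By Lemma \ref{one}, in the coordinates
(\ref{coord}),
$$\rho r=\theta h\,1_{[1/M,M]}(s)\varphi(\xi)+o_{L^1}(h).$$
By (\ref{split}) we may therefore replace $p'$ with
$(1-\rho)p+\theta h1_{[1/M,M]}(s)\varphi(\xi)$, at a cost $d_n=o(1)$. At a further
cost of at most $\theta M\int_{|\xi|>M}\varphi$, we may replace it with
$$p''=(1-\theta hm_M)\,p+\theta h\,\varphi(\xi)1_{E_M}.$$

By (\ref{null}), under $P^n_1$ the observations in $E_M$ converge in law to the
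restriction of $Q_0$ to $E_M$, and $\prod_j(p''/p)(\DX)$ converges in law to
$\mathcal L_M$, jointly in $\theta$. The $L^1(P_1^n)$ distance between this
product and $dP^n_{1-\eta}/dP^n_1$ is at most twice the sum of the costs above.
It vanishes when $n\to\infty$ and then $M\to\infty$.
\end{proof}

The strip around the curve is narrow, but the margins locate it accurately
enough. Let $F_q(r)=\#\{j:\DX^{(q)}>r\}$. Using the counting estimator of
\cite{AJ09}, set
$$\hat\alpha_q=\log_2\frac{F_q(h^{1/4})}{F_q(2h^{1/4})},\qquad
\hat U_q(z)=F_q(h^{1/4})\Big(\frac z{h^{1/4}}\Big)^{-\hat\alpha_q},\qquad
\hat g=\hat U_1^{-1}\circ\hat U_2,$$
and let $\hat K$ solve $\hat K^2=n^{3/2}\hat U_1^{-1}(\hat K)$. These statistics,
like those used later, are well defined w.h.p. For $\lambda>0$ let $H_n(\lambda)$
be the number of $j$ such that $\DX^{(2)}>0$,
$$\lambda\hat K\le\hat U_2(\DX^{(2)})\le6\lambda\hat K\qquad\text{and}\qquad
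|\DX^{(1)}-\hat g(\DX^{(2)})|\le\sqrt h .$$
We reject $\gamma=1$ when $H_n(\lambda)\ge1$.

\begin{Theorem}[a test with the optimal speed]\label{test}
Assume only \textbf{A1}--\textbf{A3}, with $\alpha>1$.

(i) For a fixed model with $\gamma=1$,
$\limsup_nP(H_n(\lambda)\ge1)\le C\lambda^{2+1/\alpha}$. The constant depends
only on the margins and on the bounds in \textbf{A1}.

(ii) If $(1-\gamma_n)\,n^{3\alpha/(4\alpha+2)}\to\infty$, then
$P(H_n(\lambda)\ge1)\to1$ for every $\lambda>0$.
\end{Theorem}

\begin{proof}
Let $r=h^{1/4}$ or $r=2h^{1/4}$. Up to the number of jumps of $J$, w.h.p.\
$F_q(r)$ lies between the counts for $L^{(q)}$ at the levels $r\pm C\ell$. These
are binomial, with mean $U_q(r)(1+O(h^{1/4}\sqrt{\log n}))$ by Lemma
\ref{margins}(i). Hence $F_q(r)/U_q(r)=1+O_P(n^{-\alpha/8})$, uniformly in
$\gamma$. It follows that $\hat K/K$, and uniformly on $[h,1]$ also
$\hat U_2/U_2$ and $\hat g/g$, are $1+O_P(n^{-\alpha/8}\log n)$.

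Where $s\asymp1$ we have $g\asymp\sqrt h\,\mu(K)$. Now
$$\frac{\alpha-1}{2\alpha+1}<\frac\alpha8,\qquad\text{because }\
2\alpha^2-7\alpha+8>0 .$$
So $\hat g-g=o_P(\sqrt h)$ there. Thus w.h.p.\ the region counted by
$H_n(\lambda)$ lies between the deterministic sets
$$E^-=\{2\lambda\le s\le5\lambda,\ |\xi|\le1/2\}\quad\text{and}\quad
E^+=\{\lambda/2\le s\le7\lambda,\ |\xi|\le2\}.$$
Note also that, where $s\asymp1$, adding a vector $d$ with $|d|\le C\ell$ changes
$s$ by $o(1)$ and changes $\xi$ by $(d_1-g'(0)d_2)/\sqrt h+o(1)$.

(i) By Remark \ref{rem} we may ignore the intervals where $J$ jumps, and suppose
$|\Delta_jD|\le C\ell$. If $\DX\in E^+$, the coordinates of $\Delta_jL$ then
satisfy
$$\lambda/3\le s\le8\lambda,\qquad|\xi|\le\log n,\qquad
|\xi|\le3+C|\Delta_jD|/\sqrt h .$$
By Remark \ref{rem}, $E[|\Delta_jD|^2\,|\,L]\le Ch$. So, given $L$, the last
inequality has probability at most $C/(1+\xi^2)$. Summing over $j$ and using
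(\ref{null}), the upper limit in (i) is at most
$$C\int_0^{8\lambda}\!\!\int_\R\frac{s^{1+1/\alpha}}{1+\xi^2}\,d\xi\,ds
\le C\lambda^{2+1/\alpha}.$$

(ii) Let $\mathcal S$ be the set of $j$ for which $\Delta_jL$ has
$5\lambda/2\le s\le9\lambda/2$ and $|\xi|\le1/8$. For this it suffices that the
interval contains exactly one co-jump with mark in $[3\lambda K,4\lambda K]$, and
that the rest of $\Delta_jL$ has norm at most $c\sqrt h$. The events
$\{j\in\mathcal S\}$ are thus independent, with probability at least
$c\lambda(1-\gamma_n)hK$. Hence $\#\mathcal S\to\infty$ in probability.

The set $\mathcal S$ is $\mathcal G_0$-measurable. Given
$\mathcal G_{t_{j-1}}$, the martingale part of
$\Delta_j(D^{(1)}-g'(0)D^{(2)})/\sqrt h$ is a Wiener process stopped before a
fixed time $C$. Its absolute value is therefore at most $1/4$ with conditional
probability at least $c$. So the number of $j\in\mathcal S$ with
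$\Delta_j(L+D)\in E^-$ tends to infinity in probability. The jumps of $J$ affect
only $O_P(1)$ of them.
\end{proof}

We now turn to an interior weight and different indices.

\begin{Theorem}[local asymptotic normality]\label{lan}
Assume \textbf{A5}, $\alpha_1<\alpha_2$ and $0<\gamma<1$. There are variables
$\Gamma_n$ such that under $P^n_\gamma$, for every $\theta\in\R$,
$$\log\frac{dP^n_{\gamma+\theta/\sqrt N}}{dP^n_\gamma}
=\theta\Gamma_n-\frac{\theta^2}2I(\gamma)+o_P(1),\qquad
\Gamma_n\stackrel{d}{\longrightarrow}\mathcal N(0,I(\gamma)),$$
where
$$I(\gamma)=\int_0^\infty\!\!\int_\R
\frac{\big(\varphi(\xi)-\varphi(\xi-s^{-1/\alpha})\big)^2}
{\gamma\varphi(\xi)+(1-\gamma)\varphi(\xi-s^{-1/\alpha})}\,d\xi\,ds\in(0,\infty).$$
\end{Theorem}

\begin{proof}
The inner integral is positive and at most $C\min(1,s^{-2/\alpha})$, so
$0<I(\gamma)<\infty$. Let $I_M$ be the same integral over $1/M\le s\le M$.

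Put $\eta=\theta/\sqrt N$ and $A=[N/M,MN]$. Let $p$ be the density of
$P_\gamma$, and $p'$ the density for the profile $\gamma+\eta1_A$. By (\ref{tv})
and Lemma \ref{info}(a),(b), the distance between $P^n_{\gamma+\eta}$ and the
sample from $p'$ is at most
\begin{equation}\label{out}
C|\theta|\,(M^{-1/2}+M^{1/2-1/\alpha}).
\end{equation}

Fix $M$. Since $(\eta h|A|)^2=O(h^2N)=o(h)$, we have
$p'=e^{-\eta h\A}p=p-\eta h\A p+o_{L^1}(h)$. The function $-h\A p$ is represented
by $V+V'$, where
$$V=\frac{\Pi_2(A)}\gamma-\frac{\Pi_3(A)}{1-\gamma},\qquad
V'=h\int_A(\Lambda_{x(w)}-1)\,dw .$$
As $\mu$ is bounded on $A$, $EV'^2=O((hN)^2)=o(hN)$. In this proof let
$s=U_2(z_2)/N$ and $\xi=z_1/\sqrt h$. Define the bounded function
$$S(z)=1_{\{z_2\in y(A)\}}\,
\frac{\varphi(\xi)-\varphi(\xi-s^{-1/\alpha})}
{\gamma\varphi(\xi)+(1-\gamma)\varphi(\xi-s^{-1/\alpha})}.$$
We claim that
\begin{equation}\label{score}
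E\big(E[V|Z]-S(Z)\big)^2=o(hN),\qquad ES(Z)^2=hN(I_M+o(1)).
\end{equation}
Let $Y=\Pi_2(A)+\Pi_3(A)$, a Poisson variable with mean $h|A|\to0$. By Jensen's
inequality we may prove the first claim with $E[V|Z,Y]$ in place of $E[V|Z]$.
There are three events to consider.

The event $\{Y\ge2\}$ contributes $O((hN)^2)$ to both expectations.

Given $Y=1$, $Z$ has the form of Lemma \ref{one}, with $\iota=0$ or $\iota=1$
with probabilities $\gamma$ and $1-\gamma$. Since
$g(z_2)/\sqrt h=s^{-1/\alpha}$, the law of $(\iota,s,\xi)$ converges in total
variation. In the limit $s$ is uniform and independent of $\iota$, and $\xi$ has
conditional density $\varphi(\xi-\iota s^{-1/\alpha})$. Under this limit law the
conditional mean of $V$ given $(s,\xi)$ is exactly $S$. Since $V$ is bounded on
$\{Y=1\}$, this event contributes $o(hN)$ and $hN(I_M+o(1))$ respectively.

On $\{Y=0\}$ we have $V=0$. Both $P(Z_2\in y(A))$, by (\ref{dens}), and
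$P(Z_2\in y(A),Y=1)$, by Lemma \ref{one}, are equivalent to $h|A|$. Hence
$P(S(Z)\ne0,Y=0)=o(hN)$. This proves (\ref{score}).

Let $\bar S=S-ES(Z)$, and note that $ES(Z)=O(hN)$. By (\ref{split}) and
(\ref{score}), the samples from $p'$ and from $p''=p(1+\eta\bar S)$ are at
distance $o(1)$. Put $\Gamma_{n,M}=N^{-1/2}\sum_j\bar S(\DX)$. Its summands are
uniformly small, so $\Gamma_{n,M}\to\mathcal N(0,I_M)$ in law by the
Lindeberg--Feller theorem. Taylor's formula gives
$$\sum_j\log\frac{p''}p(\DX)=\theta\Gamma_{n,M}-\frac{\theta^2}2I_M+o_P(1).$$
For fixed $M$ all remainders are uniform in $|\theta|\le M$. In view of
(\ref{out}), it remains to take $\Gamma_n=\Gamma_{n,M_n}$ with $M_n\to\infty$
slowly enough.
\end{proof}

\begin{Remark}
The information $NI(\gamma)$ does not involve $\alpha_2$, $c_2$, $\Sigma_{22}$ or
the diffusion correlation. Since its integral converges, all but an arbitrarily
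small part of it comes from increments with $|\DX^{(1)}|\le C\sqrt h$. Every
threshold admitted in \cite{GM} classifies such increments of $X^{(1)}$ as free
of jumps.
\end{Remark}

Finally we attain this speed with unknown margins and stochastic volatility. The
curve is estimated from just two co-jumps. For $i=1,2$ let $j_i$ be the first $j$
with
$$4^i\le\DX^{(1)}\log n\le2\cdot4^i,\qquad
\DX^{(1)}\le\DX^{(2)}\le1/\log\log n .$$
Let $\tilde g(y)=\tilde by^{\tilde\kappa}$ be the power function with
$\tilde g(\Delta_{j_i}X^{(2)})=\Delta_{j_i}X^{(1)}$ for $i=1,2$. These choices
serve the proof and are not tuned for finite samples.

We remove the diffusion by combining logarithms of empirical characteristic
functions at several frequencies. Cancellations of this kind are used in
dimension one in \cite{Rei,JT14,Bull}. For an integer $m\ge1$ write
$f_m(t)=(1-\cos t)^m=\sum_{|k|\le m}b_ke^{ikt}$, and set
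$$\hat\phi(\zeta)=h\sum_je^{i\zeta\cdot\DX},\qquad
\hat\Psi(u,v)=n\sum_{|k|\le m}b_k\log\hat\phi(u,kv),\qquad
\tilde\alpha_2=\log_2\Big|\frac{\hat\Psi(0,2v)}{\hat\Psi(0,v)}\Big|,$$
with the principal logarithm. Define also
$$\Phi(\lambda,\kappa,\alpha_2)=
\frac{\int_0^\infty(1-\cos\lambda t^\kappa)f_m(t)t^{-1-\alpha_2}dt}
{\int_0^\infty f_m(t)t^{-1-\alpha_2}dt},\qquad
\tilde\gamma=1-\frac{1-\mathrm{Re}\big(\hat\Psi(\sqrt n,v)/\hat\Psi(0,v)\big)}
{\Phi\big(\sqrt n\,\tilde g(1/v),\tilde\kappa,\tilde\alpha_2\big)} .$$

\begin{Theorem}[estimation]\label{est}
Consider a fixed model satisfying \textbf{A1}--\textbf{A4}, with
$\alpha_1<\alpha_2$ and $\gamma<1$.

(i) Let $v$ be the largest power of $2$ not exceeding $1/\tilde g^{-1}(\sqrt h)$,
and let $m=\lceil\tilde\kappa/(\tilde\kappa-1)\rceil+1$. Then
$\tilde\gamma-\gamma=O_P(n^{-\alpha_1/4})$.

(ii) Let $0<\ep<1/2$, $v=n^{1/2-\ep}$ and $m>1/(2\ep)$. Then
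$\tilde\alpha_2/\tilde\kappa-\alpha_1=O_P(n^{-\alpha_2/4+\ep})$.
\end{Theorem}

\begin{proof}
\emph{The curve.} Fix $0<\ep'<1-\alpha_2/2$, and call a jump of $L$ large if its
mark is at most $n^{\ep'}$. Consider the pairs formed by a large jump and another
jump in the same interval with a coordinate above $\sqrt h$. Their mean number is
$O(n^{\ep'-1+\alpha_2/2})\to0$. By Lemma \ref{margins}(ii), w.h.p.\ every
$\Delta_j(L+D)$ is therefore either $O(n^{-\ep'/2})$ or within $C\ell$ of a
single large jump.

By Remark \ref{rem}, w.h.p.\ no interval where $J$ jumps is selected. A selected
increment has both coordinates above $1/\log n$, so it is within $C\ell$ of a
co-jump. Such increments exist w.h.p. Indeed the mean number of co-jumps with
$x(w)\log n\in[1.2\cdot4^i,1.8\cdot4^i]$ diverges, and they have
$y(w)\asymp(\log n)^{-1/\kappa}$. The first coordinates of the two selected
points have ratio in $[2,8]$. Taking logarithms we get
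\begin{equation}\label{curve}
|\tilde\kappa-\kappa|+|\tilde b-b|=O_P(\ell\log^2n).
\end{equation}

\emph{The transform.} Let $m$ be fixed and $u\in\{0,\sqrt n\}$. Let $v\to\infty$
be deterministic, with $n(v\ell)^{2m}=O(1)$. Put $R=u^{\alpha_1}+v^{\alpha_2}$.
We show that
\begin{equation}\label{Psi}
\hat\Psi(u,v)=c_2v^{\alpha_2}\int_0^\infty
\big(\gamma+(1-\gamma)e^{iug(1/v)t^\kappa}\big)f_m(t)\,t^{-1-\alpha_2}dt+O_P(\sqrt R).
\end{equation}

Let $\zeta=(u,kv)$, and let $\hat\phi_D$ be defined like $\hat\phi$ with $D$ in
place of $X$. We have $|\zeta|\le C\sqrt n$, $h\psi(\zeta)\to0$ and
$|\mathrm{Re}\,\psi(\zeta)|\le CR$. The variables
$\rho_j=e^{i\zeta\cdot\Delta_jL}-e^{h\psi(\zeta)}$ are centered, with
$E|\rho_j|^2\le ChR$, and
$$n\big(\hat\phi(\zeta)-e^{h\psi(\zeta)}\hat\phi_D(\zeta)\big)
=\sum_je^{i\zeta\cdot\Delta_jD}\rho_j+O_P(1).$$
Let $G_j=\sigma_{t_{j-1}}\Delta_jW$. By \textbf{A4},
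$E|\Delta_jD-G_j|^2\le Ch^2$. Replacing $\Delta_jD$ with $G_j$ in the last sum
thus costs at most $Cn|\zeta|h\sqrt{hR}\le C\sqrt R$ in $L^1$. After the
replacement the summands are martingale differences, by Proposition \ref{IW}. So
the sum is $O_P(\sqrt R)$.

The same replacement shows that
$$\hat\phi_D(u,0)=h\sum_j\exp\big(-hu^2(\sigma_{t_{j-1}}\sigma_{t_{j-1}}^\top)_{11}/2\big)+o_P(1).$$
Since $v\ell\to0$, w.h.p.\ $\mathrm{Re}\,\hat\phi_D(u,tv)\ge c$ for all
$|t|\le m$. Consequently
$$n\log\hat\phi(\zeta)=\psi(\zeta)+n\log\hat\phi_D(\zeta)+O_P(\sqrt R).$$
Now $\sum_kb_kk^l=0$ for $0\le l<2m$. By Remark \ref{rem}, the derivative of
order $2m$ of $t\mapsto\log\hat\phi_D(u,tv)$ is w.h.p.\ $O((v\ell)^{2m})$ on
$[-m,m]$. Taylor's formula gives $n\sum_kb_k\log\hat\phi_D(u,kv)=O_P(1)$. In
$\sum_kb_k\psi(u,kv)$ the compensators and the jumps $(x(w),0)$ cancel, and there
remains
$$\int_0^\infty\big(\gamma+(1-\gamma)e^{iux(w)}\big)f_m(vy(w))\,dw .$$
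The substitution $t=vy(w)$ proves (\ref{Psi}).

\emph{Conclusion.} With $u=0$, (\ref{Psi}) gives
$\tilde\alpha_2-\alpha_2=O_P(v^{-\alpha_2/2})$. Together with (\ref{curve}), this
proves (ii).

In (i), by (\ref{curve}), w.h.p.\ the pair $(v,m)$ takes one of at most four
deterministic values. Each has $v\asymp n^{1/(2\kappa)}$ and
$m>\kappa/(\kappa-1)$, so (\ref{Psi}) applies at $v$ and at $2v$, with
$R\asymp v^{\alpha_2}\asymp N$. Let $\lambda=\sqrt n\,g(1/v)$, which is of order
one. Then
$$1-\mathrm{Re}\frac{\hat\Psi(\sqrt n,v)}{\hat\Psi(0,v)}
=(1-\gamma)\Phi(\lambda,\kappa,\alpha_2)+O_P(N^{-1/2}),\qquad
\tilde\alpha_2-\alpha_2=O_P(N^{-1/2}).$$

The function $\Phi$ is positive, and locally Lipschitz in $\alpha_2$. Choose
$\alpha/2<\vartheta<\min(1,\alpha)$. Since
$|\cos r-\cos r'|\le2|r-r'|^\vartheta$ and $\kappa\vartheta<\alpha_2$, $\Phi$ is
H\"older of order $\vartheta$ in $(\lambda,\kappa)$ near the true values. By
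(\ref{curve}), estimating these two arguments costs
$O_P((\ell\log^3n)^\vartheta)=o_P(N^{-1/2})$. This proves (i).
\end{proof}

By Theorem \ref{lan}, the speed in (i) is optimal for $0<\gamma<1$. We do not
claim that $\tilde\gamma$ attains the efficient variance.

\section{Appendix}

\begin{Proposition}[\cite{Zol}, Chapter 2]\label{stable}
A stable law with L\'evy density $cz^{-1-\alpha}1_{\{z>0\}}$, $0<\alpha<2$, has a
bounded density. As $z\to\infty$ this density is
$cz^{-1-\alpha}(1+O(z^{-\min(\alpha,1)}\log z))$.
\end{Proposition}

\begin{Proposition}[\cite{IW}, Theorem II.6.3]\label{IW}
Let $W$ be a Wiener process and $L$ a L\'evy process without Gaussian part, for
the same filtration. For every $t$, the processes $W_{t+\cdot}-W_t$ and
$L_{t+\cdot}-L_t$ and the $\sigma$-field $\mathcal F_t$ are mutually independent.
\end{Proposition}

\begin{Proposition}[Mecke formula; \cite{LP}, Theorem 4.1]\label{Mecke}
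Let $\Pi$ be a Poisson measure with $\sigma$-finite intensity $m$. For measurable
$F\ge0$,
$$E\int F(w,\Pi)\,\Pi(dw)=\int EF(w,\Pi+\delta_w)\,m(dw).$$
\end{Proposition}

\begin{Proposition}[\cite{Tak}]\label{Kak}
Let $m_0$ and $m_1$ be positive, locally integrable intensities with
$\int(\sqrt{m_1}-\sqrt{m_0})^2<\infty$. Then the corresponding Poisson processes
have equivalent laws.
\end{Proposition}

\end{document}
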